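# Savers and spenders: what a patient consumer learns from her Euler equation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study the linear consumption rules that a liquidity constrained consumer learns from her Euler equation errors under Özak's version of the Howitt–Özak algorithm. Income is bounded, atomless and i.i.d. The consumer's impatience tends to zero, and the interest rate is at most a fixed multiple of it. For every smooth utility function with $u'>0>u''$, the algorithm has a trapping region of "saver" rules. Their marginal propensity to consume, buffer stock and welfare loss are each asymptotically $2^{1/3}$ times those of the best linear rule. For constant relative risk aversion of at least one and an explicit class of income distributions, an arbitrarily rare unemployment risk creates a second trapping region. It consists of "spenders", whose marginal propensity to consume stays close to one however patient they are. Both results contradict the claim that the algorithm always converges to an optimal linear rule. Changing one weight in the update brings the savers' factor $2^{1/3}$ arbitrarily close to one.

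**Key Words:** Adaptive learning, bounded rationality, permanent income hypothesis, liquidity constraints, buffer stock saving

**JEL classification:** C6, D8, D9, E21

## 1 Introduction

A rational consumer who is patient enough can insure herself against transitory income shocks. She holds a buffer stock, is rarely constrained, and consumes almost her mean income (Schechtman, 1976; Bewley, 1977). This result is a foundation of the permanent income hypothesis, but it presumes that she can solve her dynamic program.

Howitt and Özak (2014) propose a consumer who cannot. She follows a rule that is linear in wealth, and adjusts its two coefficients whenever her Euler equation fails. Özak (2013) studies a class of such algorithms, which he calls the HO-algorithm. His main theorem states that it converges almost surely to a unique rule. It also states that this rule is optimal: no other linear rule does better from the wealth distribution that the rule itself generates.

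In this paper I ask whether patience turns this learner into a permanent income consumer, and at what cost. I assume bounded, atomless i.i.d. income, and let impatience $\delta=1-\beta R$ tend to zero with $0\le R-1=O(\delta)$. I describe long-run behavior by *traps*, which are sets of rules that an agent with small gains is unlikely ever to leave. There are four results.

First, there is always a trap of *savers*, whose welfare loss is of order $\delta^{2/3}\log^{1/3}(1/\delta)$. They smooth consumption almost perfectly, but they are not optimal. Their marginal propensity to consume (MPC), their buffer stock and their loss all exceed those of the best linear rule by the asymptotic factor $2^{1/3}\approx1.26$. The factor depends on neither preferences nor the income distribution.

Second, I classify the rest points at which the agent sometimes saves and her MPC is at least twice the interest rate. Each is a saver or has an MPC bounded away from zero. If prudence is small relative to the range of income, all are savers.

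Third, the other kind of rest point does occur. Suppose that relative risk aversion is a constant $\theta\ge1$, and that ordinary income has a density bounded below and satisfies a covariance inequality. An example is $\theta=3$ with income uniform on $[1/2,3/2]$. Then an arbitrarily rare risk of unemployment creates a trap of *spenders*, whose MPC is close to one for all $\beta$ and $R$ near one. Identical agents who start from different rules can thus remain savers and spenders forever. Mankiw (2000) assumes such a division of the population. Here learning produces it.

Fourth, the savers' error comes from the equation that updates the intercept. Multiplying that update by the $p$-th power of wealth above the kink, for $0\le p<1$, replaces $2^{1/3}$ by $(2-p)^{1/3}$.

The first and third results show that Theorem 4.1 of Özak (2013) is false as stated. Its optimality claim fails for every utility function and income distribution considered here once the agent is patient enough. Its global convergence claim fails in the economies with spenders.

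Allen and Carroll (2001), Howitt and Özak (2014) and Yıldızoğlu et al. (2014) evaluate learned consumption rules by simulation. Evans and McGough (2018) prove that Euler equation learning is asymptotically optimal in linear-quadratic problems, where the linear rule is correctly specified. Lettau and Uhlig (1999) show that learning over finitely many rules can select a bad one. Learning also generates high MPCs or hand-to-mouth behavior among ex ante identical agents in Ilut and Valchev (2023), through costly reasoning, and in the neural network simulations of Kuriksha (2021) and Kaplowitz (2025). My spenders arise for a different reason. They are stable under the mean dynamics of a two-parameter rule, so more experience does not remove them.

The methods have several antecedents. Wealth under a linear rule is a reflected autoregression, and I use the transform equation for such processes studied by Boxma, Mandjes and Reed (2016). The trade-off between smoothing and buffer size goes back at least to Berry and Gallager (2002). Cube-root laws with a logarithmic penalty for simple policies appear in Kim and Randhawa (2018). The passage from mean dynamics to sample paths is a standard lock-in argument (Benveniste, Métivier and Priouret, 1990; Borkar, 2002). I know of no earlier sharp comparison of the learned rule with the best linear rule, and no earlier proof that this algorithm has both kinds of trap.

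Section 2 describes the model and section 3 the algorithm. Section 4 contains the main results, section 5 modifies the algorithm, and section 6 concludes. The appendix contains the proofs.

## 2 The model

An agent with wealth $w_t$ consumes $c_t\le w_t$ and saves $s_t=w_t-c_t$, so that
$$w_{t+1}=Rs_t+y_{t+1}.$$
Her lifetime utility is $E\sum_t\beta^tu(c_t)$, with $\beta\in(0,1)$ and $R=1+r\ge1$.

**Assumption A.** Incomes are i.i.d. with an atomless distribution $\Gamma$, whose support has least and greatest points $0<\underline y<\bar y<\infty$. The function $u$ is $C^3$ on $(0,\infty)$, with $u'>0>u''$.

Let $\mu$ and $\sigma^2$ be the mean and variance of income. Put $\xi_t=y_t-\mu$ and $\gamma=-u''(\mu)/u'(\mu)$. A rule is a pair $\alpha=(\alpha^0,\alpha^1)$ in $\Lambda=[0,\bar y/R]\times[r/R,1]$, and it prescribes
$$c=\min\{\alpha^0+\alpha^1w,\;w\}.$$
I write $a=\alpha^1$ for the MPC and $k=\alpha^0/(1-a)$ for the kink, with $k=\infty$ if $a=1$. For $a<1$ define
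$$\rho=R(1-a),\qquad \lambda=1-\rho=a-r(1-a),\qquad d=\mu-k,\qquad m=d/\lambda,$$
where $m$ is defined if $\lambda>0$. Let $x=w-k$, $z=\max\{x,0\}$ and $j=\max\{-x,0\}$. Then
$$x_{t+1}=\rho z_t+\xi_{t+1}+d,\qquad c_t=k+az_t-j_t,\qquad s_t=(1-a)z_t.\tag{2.1}$$
The agent is constrained when $z=0$. If $d>0$, expected wealth is constant at $x=m$, so I call $m$ the *buffer stock*. For $\lambda>0$ the recursion is a contraction, and wealth has a unique stationary distribution $\pi_\alpha$.

**Assumption B** (patient limit). The function $u$ and the distribution $\Gamma$ are fixed, $\delta=1-\beta R$ decreases to zero, and $0\le r\le C_0\delta$ for a fixed $C_0$.

In particular $1-\beta\asymp\delta$. Here $f\lesssim g$ means $f=O(g)$, $f\asymp g$ means that both $f\lesssim g$ and $g\lesssim f$, and $f\sim g$ means $f/g\to1$.

To measure welfare, let $B(c)=c-\mu-(u(c)-u(\mu))/u'(\mu)\ge0$. The budget constraint gives
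$$E\sum_t\beta^t(c_t-\mu)=Ew_0-\mu-\delta E\sum_t\beta^ts_t.$$
Hence lifetime utility under the rule $\alpha$, with $w_0$ drawn from $\nu$, equals
$$\frac{u(\mu)}{1-\beta}+u'(\mu)(Ew_0-\mu)-\frac{u'(\mu)}{1-\beta}\,\mathcal L(\alpha,\nu),$$
where
$$\mathcal L(\alpha,\nu)=(1-\beta)\sum_t\beta^tE\big[B(c_t)+\delta s_t\big].\tag{2.2}$$
The *loss* $\mathcal L$ adds the cost of consumption fluctuations to the cost of carrying savings. When $w_0=\mu$, it is the shortfall per period, in units of consumption, relative to consuming $\mu$ for sure. A rule $\alpha$ is *optimal* in Özak's sense exactly when it minimizes $\mathcal L(\cdot,\pi_\alpha)$ over $\Lambda$.

## 3 Learning

Primes on variables denote next period's values. Let $c$ and $c'$ be the consumption levels that $\alpha$ prescribes at $w$ and $w'$, and put
$$F(\alpha,w,w')=\big(\beta Ru'(c')-u'(c)\big)\,u''(c)\binom1w\mathbb I_{z>0}.$$
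The first factor is the agent's *regret*. Equation (DG) of Özak (2013) is
$$\alpha_{t+1}=\alpha_t+\kappa_tMF(\alpha_t,w_t,w_{t+1}).\tag{DG}$$
The matrix $M$ is fixed, symmetric and positive definite, and the gains $\kappa_t>0$ are nonincreasing. If an update leaves $\Lambda$, it is replaced by some point of $\Lambda$.

For a weight $\varphi$, define the stationary mean
$$H[\varphi]=E\big[(\beta Ru'(c')-u'(c))\,u''(c)\,\varphi(z)\,\mathbb I_{z>0}\big].$$
The mean dynamics of (DG) are
$$\dot\alpha=Mh(\alpha),\qquad h(\alpha)=\big(H[1],\;H[z]+kH[1]\big)^{\top}.\tag{ODE}$$
A *rest point* is a zero of $h$. A rule with $k\ge\bar y$ never saves in the steady state and is trivially a rest point. I call the other rules *active*.

A *trap* is a compact convex set $K\subset\operatorname{int}\Lambda$ with nonempty interior, such that $n\cdot Mh(\alpha)<0$ for every $\alpha\in\partial K$ and every nonzero outward normal $n$ at $\alpha$. Traps govern the actual algorithm as well as its mean dynamics.

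**Proposition 3.1.** *Let Assumption A hold and let $K$ be a trap. Then $K$ contains a rest point. Moreover, for each neighborhood $\mathcal N$ of $K$, each $W<\infty$ and each $\eta>0$, there is $\bar\kappa>0$ with the following property. If $\alpha_0\in K$, $w_0\in[\underline y,W]$ and $\sum_t\kappa_t^2\le\bar\kappa$, then*
$$P(\alpha_t\in\mathcal N\text{ for all }t)\ge1-\eta.$$

The proposition allows $\sum_t\kappa_t=\infty$, so it does not rely on the agent ceasing to learn.

## 4 Convergence and Optimality

Put $L=\log(1/\delta)$. For $q\in[1,2]$ define
$$m_q=\Big(\frac{q\gamma\sigma^4L}{6\delta}\Big)^{1/3},\qquad a_q=\frac{2\delta m_q}{\gamma\sigma^2},\qquad \mathcal L_q=\frac32\,\delta m_q .$$
Each of these is $q^{1/3}$ times its value at $q=1$, and $a_qm_q^2/\sigma^2=qL/3$. I call initial distributions $\nu=\nu_\delta$ *admissible* if $w_0\ge\underline y$ and $Ew_0^2=O(m_1^2)$. Every fixed initial wealth $w_0\ge\underline y$ is admissible.

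**Theorem 4.1** (Savers). *Under Assumptions A and B, for all small $\delta$ there is a trap $S_\delta$ on which, uniformly,*
$$a\sim a_2\qquad\text{and}\qquad m\sim m_2.$$
*At its rest points the stationary probability of being constrained is $\asymp\delta$.*

**Theorem 4.2** (Welfare). *Let Assumptions A and B hold and let $\nu$ be admissible.*

*(i) $\inf_{\alpha\in\Lambda}\mathcal L(\alpha,\nu)\sim\mathcal L_1$. Any rules with $\mathcal L(\alpha,\nu)\sim\mathcal L_1$ satisfy $a\sim a_1$ and $m\sim m_1$.*

*(ii) Uniformly over $\alpha\in S_\delta$,*
$$\frac{\mathcal L(\alpha,\nu)}{\inf_{\tilde\alpha\in\Lambda}\mathcal L(\tilde\alpha,\nu)}\longrightarrow2^{1/3}.$$

*(iii) Part (ii) also holds with $\nu=\pi_\alpha$. Hence, for small $\delta$, no rule in $S_\delta$ is optimal.*

The proofs are in the appendix, but the source of the constant is easy to describe. A rule with a small MPC and a large buffer is constrained with probability of order
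$$J\asymp\sqrt a\,e^{-am^2/\sigma^2},$$
and its loss is about $\gamma\sigma^2a/4+\delta m+O(J)$.

The best rule balances the first two terms by setting $\delta m=\gamma\sigma^2a/2$. It lets $J$ rise until it almost matters, which means $J=\delta^{2/3+o(1)}$. Since $\sqrt a=\delta^{1/3+o(1)}$, this requires $am^2/\sigma^2\sim L/3$.

The learner's equation $H[z]=0$ yields the same balance $\delta m=\gamma\sigma^2a/2$. Her equation $H[1]=0$, however, offsets the regret from hitting the constraint against her impatience, and forces $J\asymp\delta$. This requires $am^2/\sigma^2\sim2L/3$. She is constrained too rarely, and doubling $am^2$ at a fixed ratio $a/m$ multiplies both $a$ and $m$ by $2^{1/3}$.

The next result describes the other possible rest points. Its restriction $a\ge2r$ is vacuous when $R=1$.

**Theorem 4.3** (Classification). *Let Assumptions A and B hold.*

*(i) There is $\bar a>0$ such that all active rest points with $2r\le a\le\bar a$ satisfy $a\sim a_2$ and $m\sim m_2$, uniformly.*

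*(ii) If $(c-\underline y)u'''(c)<-u''(c)$ for all $c\in[\underline y,\bar y]$, one can take $\bar a=1$.*

*(iii) For small $\delta$, no rest point with $a\ge2r$ is optimal.*

For $u'(c)=c^{-\theta}$, the condition in (ii) reads $\bar y/\underline y<1+1/\theta$. Some such condition is needed.

**Theorem 4.4** (Spenders). *Let $u'(c)=c^{-\theta}$ with $\theta\ge1$. Let $\Gamma_0$ be a distribution on $[y_1,y_2]\subset(0,\infty)$ whose density is bounded away from zero, and suppose that*
$$\operatorname{Cov}_{\Gamma_0}\big(y^{-\theta},\;(y-y_1)y^{-\theta-1}\big)>0.\tag{4.1}$$
*For every $\eta>0$ there are an income distribution $\Gamma$ and a set of active rules $T$ such that:*

*(i) $\Gamma$ satisfies Assumption A, has a smooth positive density on $[\underline y,\bar y]$, and is within $\eta$ of $\Gamma_0$ in total variation.*

*(ii) Every rule in $T$ has $a>1-\eta$.*

*(iii) $T$ is a trap for all $\beta<1$ and $R\ge1$ close enough to one, including those with $\beta R\ge1$.*

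*Under Assumption B and for small $\delta$, the traps $T$ and $S_\delta$ are therefore disjoint. For admissible $\nu$, the loss tends to zero on $S_\delta$ and stays bounded away from zero on $T$.*

For $\theta=3$ and $\Gamma_0$ uniform on $[1/2,3/2]$, condition (4.1) holds because
$$E\big[(y-\tfrac12)y^{-7}\big]=\frac{11456}{10935}>\frac{16}{9}\cdot\frac{40}{81}=E[y^{-3}]\;E\big[(y-\tfrac12)y^{-4}\big].$$
For any $\theta\ge1$ it holds for the uniform distribution on $[y_1,1]$ with $y_1$ small. In that case the first expectation is of order $y_1^{1-2\theta}$, while the product is $O(y_1^{2-2\theta}\log^2y_1)$.

The distribution $\Gamma$ adds a rare event of almost zero income, as in Carroll (1997). The factor $u''(c)$ in (DG) makes the agent attend mostly to periods of low consumption. In those periods a very small saving, held against unemployment, roughly satisfies her Euler equation. Her failure to save in good times receives little weight, and her regret in constrained periods receives none.

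By Proposition 3.1, agents with small gains who start in $T$ or in $S_\delta$ stay near that trap forever with probability close to one. So the algorithm has no common almost sure limit in this economy.

## 5 Extensions and Variations

The discussion of Theorem 4.2 suggests that the intercept should respond less to regret incurred near the kink. Fix $p\in[0,1)$, and replace the vector $(1,w)^\top$ in $F$ by $(z^p,w)^\top$. This needs no additional information or memory. The mean dynamics become
$$\dot\alpha=M\big(H[z^p],\;H[z]+kH[1]\big)^\top,$$
and $p=0$ gives the original algorithm.

**Theorem 5.1.** *Let Assumptions A and B hold, and put $q=2-p$. Proposition 3.1 holds for the modified algorithm. For small $\delta$ this algorithm has a trap on which, uniformly and for admissible $\nu$,*
$$a\sim a_q,\qquad m\sim m_q,\qquad \frac{\mathcal L(\alpha,\nu)}{\inf_{\tilde\alpha\in\Lambda}\mathcal L(\tilde\alpha,\nu)}\longrightarrow(2-p)^{1/3}.$$

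Thus a single choice of $p$ brings savers within any prescribed asymptotic factor of the best linear rule, for all preferences and income distributions satisfying Assumption A. I do not claim that it eliminates spenders.

## 6 Conclusions

A patient agent who corrects her Euler equation errors can become a permanent income consumer. Among rules with an MPC of at least twice the interest rate, those at which she does so have a loss about 26 percent above that of the best linear rule in the limit. With enough prudence and a rare unemployment risk, she can instead remain a spender.

The constants are limits, and I have not estimated their accuracy at calibrated discount factors. I have also not shown that each trap contains only one rest point, or that every trajectory enters a trap. The basins of the two traps would determine the share of spenders in a population of learners, and they remain to be described.

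## A Proofs

Let $\omega(\eta)$ be the largest $\Gamma$-probability of an interval of length $\eta$. Since $\Gamma$ is atomless, $\omega(\eta)\to0$ as $\eta\to0$. Put $\varepsilon=\delta^{2/3}L^{1/3}$, so that $a_q\asymp\mathcal L_q\asymp\varepsilon$ and $m_q\asymp\varepsilon/\delta$. The letter $C$ denotes a constant that may change from line to line. Uniform statements are proved along arbitrary sequences, passing to subsequences when convenient.

### A.1 Proof of Proposition 3.1

The argument covers every $p\in[0,1)$.

*Continuity.* Restrict rules to a compact subset of $\operatorname{int}\Lambda$, on which $\rho\le\bar\rho<1$. Wealth then stays in a compact subset of $[\underline y,\infty)$, and $F$ is bounded. Changing the arguments of $F$ by at most $\eta$ changes its value by $o(1)$ as $\eta\to0$, uniformly, except when $|w-k|\le C\eta$. Under a stationary distribution this exception has probability at most $\omega(2C\eta)$. By contraction, stationary wealth processes with nearby parameters and the same incomes are uniformly close. Hence $h$ is jointly continuous in $(\alpha,\beta,R)$.

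*Small steps stay in $K$.* There are $\eta_1,\bar\tau>0$ such that
$$\alpha+\tau(Mh(\alpha)+b)\in K\quad\text{whenever }\alpha\in K,\ |b|\le\eta_1,\ 0\le\tau\le\bar\tau.\tag{A.1}$$
Otherwise there would be segments of this form, with $\tau\to0$ and $b\to0$, that leave $K$. At its exit point each has an outward unit normal $n$ with $n\cdot(Mh(\alpha)+b)\ge0$. A subsequential limit contradicts the definition of a trap. Brouwer's theorem, applied to $\alpha\mapsto\alpha+\bar\tau Mh(\alpha)$, now gives a rest point.

*Lock-in.* We may assume that $\mathcal N$ is the closed $2\eta_2$-neighborhood of $K$ and lies in $\operatorname{int}\Lambda$. Divide time into blocks of length $N$. Stop at the first block that starts farther than $\eta_2$ from $K$. If $\kappa_0$ is small, all rules in earlier blocks lie in $\mathcal N$.

In a block starting at $t=nN$, compare wealth with a stationary process for the frozen rule $\alpha_t$, driven by the same incomes. After $i$ steps the two differ by $O(\bar\rho^{\,i}+N\kappa_0)$. Choose $N$ large and then $\kappa_0$ small. By the continuity argument, the conditional mean of the block average of $MF$ is then within $\eta_1/2$ of $Mh(\alpha_t)$. Thus
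$$\alpha_{(n+1)N}=\alpha_{nN}+N\kappa_{nN}\big(Mh(\alpha_{nN})+b_n\big)+e_n,\qquad|b_n|\le\eta_1/2.$$
Here $e_n$ is a martingale difference of size $O(N\kappa_{nN})$, plus a term of size $O(N(\kappa_{nN}-\kappa_{(n+1)N}))$.

Let $E_n$ be the stopped sum of $e_0,\dots,e_{n-1}$. Choose $\eta_3\le\eta_2$ so that $Mh$ varies by at most $\eta_1/2$ over distances $\eta_3$ in $\mathcal N$. By Doob's inequality, $\sup_n|E_n|\le\eta_3$ with probability at least $1-\eta$ when $\sum\kappa_t^2$ is small. On that event, (A.1) and induction give $\alpha_{nN}-E_n\in K$ for all $n$, so the process never stops. ∎

### A.2 Wealth under a fixed rule

For the stationary solution of (2.1), write $J=Ej$ and $D=z-m$. For fixed $\lambda$ the solution increases pathwise with $d$. Hence $J$ and $P(z=0)$ are nonincreasing in $d$. Also
$$z'=\rho z+\xi'+d+j',\qquad x'-m=\rho D+\xi',\qquad (x-m)^2=D^2+j^2+2mj.$$
Taking expectations gives
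$$ED=J/\lambda,\qquad(1-\rho^2)ED^2=\sigma^2-Ej^2-2mJ.\tag{A.2}$$

**Lemma A.1.** *Let $\lambda$ be small and $|d|\le2\bar y$. In (i)–(iii) the process is stationary and $\lambda>0$.*

*(i) If $|d|$ is small, then $P(z=0)\asymp J\asymp E[z^p\,\mathbb I_{z>0}\,j']$ for each $p\in[0,1]$.*

*(ii) If $0\le d\le\sigma^2\lambda^{2/5}/8$, then $J\asymp\sqrt\lambda\,e^{-\lambda m^2/\sigma^2}$. For larger $d$, both $J$ and $P(z=0)$ are $O(\lambda^N)$ for every $N$.*

*(iii) If $d\ge0$, $\lambda\to0$ and $(1+m)J\to0$, then $ED^2\sim\sigma^2/(2\lambda)$ and $ED^4=O(\lambda^{-2})$. The condition $(1+m)J\to0$ holds whenever $d/\sqrt\lambda\to\infty$.*

*(iv) For any initial distribution, any $t$, and any $n\ge1$ with $n\lambda\le1$,*
$$Ez_t+Ez_{t+n}+\sum_{i=1}^nEj_{t+i}\gtrsim\sqrt n.$$

*Proof.* (i) The variable $j$ is bounded, and $j'>0$ forces $z\le C$. Therefore $E[z^p\mathbb I_{z>0}j']\lesssim J\lesssim P(z=0)$.

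For the converse, fix $\eta>0$ such that $P(\xi>2\eta)>0$ and $P(\xi<-2\eta)>0$, and let $|d|\le\eta$. Start from $z_0=0$. Consider the event that $\xi_1>2\eta$ and $\xi_2,\dots,\xi_N<-2\eta$, where $N\ge\bar y/\eta+3$ is fixed. It has a fixed probability $P_0>0$. On it, $x$ becomes positive and then nonpositive by time $N$.

Choose $\eta'$ with $N\omega(2\eta')\le P_0/2$. With probability at least $P_0/2$, the event occurs and no $x_i$ with $1\le i\le N$ lies in $[-\eta',\eta']$. In that case $z_n>\eta'$ and $j_{n+1}>\eta'$ for some $n<N$. Stationarity gives
$$N\,P(z>\eta',\,j'>\eta')\ge P_0P(z=0)/2.$$

(ii) Let $\psi(t)=Ee^{-tz}$ and $\chi(t)=\log Ee^{-t\xi}$. Since $e^{-tx}=e^{-tz}+e^{tj}-1$, stationarity gives
$$\psi(t)+E(e^{tj}-1)=\psi(\rho t)e^{-td+\chi(t)}.$$
Put $G(t)=-tm+\sum_{n\ge0}\chi(\rho^nt)$, so that $G(t)=G(\rho t)-td+\chi(t)$. Let $t_0=\lambda^{2/5}$ and $t_n=\rho^nt_0$. Multiply the preceding equation by $e^{-G(t)}$ and sum over the points $t_n$. The sum telescopes:
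$$1-\psi(t_0)e^{-G(t_0)}=\sum_{n\ge0}E(e^{t_nj}-1)e^{-G(t_n)}.\tag{A.3}$$

Because $\chi(t)=\sigma^2t^2/2+O(t^3)$, we have $G=G_0+o(1)$ uniformly on $[0,t_0]$, where $G_0(t)=-tm+\sigma^2t^2/(4\lambda)$. Also $G_0(t_0)\ge\sigma^2\lambda^{-1/5}/8$, so the left side of (A.3) tends to one.

On the right side, $E(e^{t_nj}-1)\sim t_nJ$ uniformly in $n$, and $t_n=(t_n-t_{n+1})/\lambda$. The oscillation of $G_0$ on $[t_{n+1},t_n]$ is $O(t_0d+t_0^2)=o(1)$. Hence
$$1\sim\frac J\lambda\int_0^{t_0}e^{-G_0(t)}dt=\frac J\lambda\,e^{\lambda m^2/\sigma^2}\int_0^{t_0}\exp\Big(-\frac{\sigma^2(t-2d/\sigma^2)^2}{4\lambda}\Big)dt.$$
The last integral is $\asymp\sqrt\lambda$, because $0\le2d/\sigma^2\le t_0/4$ and $t_0/\sqrt\lambda\to\infty$. The claim for larger $d$ follows from (i) and monotonicity in $d$.

(iii) The second moment follows from (A.2), since $Ej^2\lesssim J$. As $m\ge0$, we have $|D|\le|x-m|$. Therefore
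$$ED^4\le E(\rho D+\xi')^4=\rho^4ED^4+O(1/\lambda),$$
which gives the fourth moment. The last claim follows from (ii).

(iv) Let $X=\sum_{i=1}^n\rho^{n-i}\xi_{t+i}$. Up to an additive constant, $X$ equals
$$z_{t+n}-\rho^nz_t-\sum_{i=1}^n\rho^{n-i}j_{t+i}.$$
Since $\rho^n\ge1/4$, we have $EX^2\asymp n$ and $EX^4\lesssim n^2$. Hölder's inequality gives $E|X|\gtrsim\sqrt n$. Finally, $E|X|\le2E|X+b|$ for every constant $b$, because $EX=0$. ∎

### A.3 Mean regret

Consider an active rule with $a\ge2r$ and $\lambda>0$. Then $\lambda\le a\le2\lambda$, and in the steady state $z\le(\bar y-k)/\lambda$. If $k<\underline y$, then also $z\ge(\underline y-k)/\lambda$. It follows that
$$\underline y\le c\le k+(a/\lambda)(\bar y-k)\le2\bar y,\qquad\lambda|D|\le C.\tag{A.4}$$

Let $a\le1/2$, and write $g=-u'u''$ and $v=(u'')^2$. These functions are positive and $C^1$, and $v(\mu)/g(\mu)=\gamma$. Put $\hat c'=k+ax'$. On $\{z>0\}$ we have
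$$\hat c'-c=a(\xi'-\lambda D),\qquad c'=\hat c'-(1-a)j'.$$
Taylor's theorem applied to $u'(\hat c')$, and the mean value theorem applied to $u'(c')-u'(\hat c')$, give on $\{z>0\}$
$$E\big[(\beta Ru'(c')-u'(c))u''(c)\,\big|\,z\big]=\delta g(c)-\beta Ra\lambda\,v(c)D+O(a^2)-b(z),\tag{A.5}$$
where $b(z)\asymp E[j'\mid z]$.

**Lemma A.2.** *Suppose that $a\ge2r$, that $\delta,\lambda,d\to0$, and that $d/\sqrt\lambda\to\infty$. Then for each $p\in[0,1]$,*
$$\frac{H[z^p]}{g(\mu)}=m^{p-1}\Big\{\delta m(1+o(1))-a\Big(\frac{p\gamma\sigma^2}2+o(1)\Big)\Big\}-b_p,\qquad b_p\asymp J.\tag{A.6}$$

*Proof.* Put $\varphi=(z/m)^p\mathbb I_{z>0}$. For all $z\ge0$,
$$|\varphi-1|\le|D|/m,\qquad\varphi=1+pD/m+O(D^2/m^2).$$
On $\{z>0\}$ we have $c=\bar c+aD$, where $\bar c=k+am\to\mu$. Lemma A.1(iii) applies, and $m\sqrt\lambda\to\infty$. Hence $E\varphi\to1$ and $E[\varphi g(c)]\to g(\mu)$.

Using $v(c)=v(\bar c)+O(\lambda|D|)$ on $\{z>0\}$, together with (A.2),
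$$\lambda m\,E[\varphi v(c)D]=v(\bar c)\Big(mJ+p\lambda ED^2+O\big(\lambda E|D|^3/m\big)\Big)+O(\lambda m)\longrightarrow\frac{p\sigma^2v(\mu)}2.$$
Now multiply (A.5) by $m^p\varphi$ and take expectations. The term $O(a^2m^p)$ equals $m^{p-1}a\,O(d)$, so it is absorbed in the error. The last term is $\asymp J$ by Lemma A.1(i). ∎

### A.4 Proof of Theorem 4.1, and the trap in Theorem 5.1

Fix $p\in[0,1)$ and $q=2-p$. Define the affine coordinate
$$\zeta=\frac{\big[M^{-1}\big((\mu,0)^\top-\alpha\big)\big]_1}{(M^{-1})_{11}}.$$
Near $(\mu,0)$ we have $\zeta=d+O(a)$. Under the mean dynamics,
$$\dot\zeta=-\frac{H[z^p]}{(M^{-1})_{11}},\qquad\dot a=M_{21}H[z^p]+M_{22}\big(H[z]+kH[1]\big).$$

Choose $\eta>0$ so small that $1-\eta>p(1+\eta)^2$ and $q(1-\eta)^2>1+\eta$. Consider the parallelogram
$$\zeta=X\,a_qm_q,\qquad a=Y\,a_q,\qquad X,Y\in[1-\eta,1+\eta].$$
It lies in $\operatorname{int}\Lambda$ for small $\delta$. On it, $\lambda\sim a$, $m\sim(X/Y)m_q$ and $d=o(\lambda^{2/5})$. Lemma A.1(ii) gives
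$$J=\delta^{\,1/3+qX^2/(3Y)+o(1)}=o(a).$$

By (A.6), both $H[1]$ and $H[z^p]$ are $o(a)$. Consequently
$$\dot a=M_{22}\,g(\mu)\,\delta m_q\big(X/Y-Y+o(1)\big).$$
This is negative on the side $Y=1+\eta$ and positive on the side $Y=1-\eta$.

The first term of (A.6) is $m^{p-1}\delta m_q(X/Y-pY+o(1))$. By the choice of $\eta$, it is positive and equals $\delta^{1-p/3+o(1)}=\delta^{1/3+q/3+o(1)}$.

- On the side $X=1+\eta$ we have $X^2/Y\ge1+\eta$. The first term dominates $b_p$, so $\dot\zeta<0$.
- On the side $X=1-\eta$ we have $X^2/Y\le1-\eta$. Now $b_p$ dominates, so $\dot\zeta>0$.

The inequalities are strict on the closed sides, so the parallelogram is a trap for small $\delta$. Letting $\eta$ decrease to zero slowly enough with $\delta$ gives traps on which $a\sim a_q$ and $m\sim m_q$.

For $p=0$ we have $a/m\asymp\delta$, so (A.6) and $H[1]=0$ imply $J\asymp\delta$. Lemma A.1(i) gives the probability of being constrained. ∎

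### A.5 Proof of Theorem 4.2, and the loss in Theorem 5.1

Let $\hat B(c)$ be $B$ evaluated at the point of $[\mu/2,2\mu]$ nearest to $c$. Then $\hat B\le B$, the function $\hat B$ is Lipschitz, and $\hat B(\mu+e)=\gamma e^2/2+O(|e|^3)$ for all $e$. Note also that
$$k+az-\mu=aD+(a-\lambda)m,\qquad0\le a-\lambda\le r.$$
Suppose that Lemma A.1(iii) applies and that $\delta=o(\lambda)$ and $\delta m=o(\sqrt\lambda)$. Then, in the steady state,
$$E\hat B(k+az)\sim\gamma\sigma^2\lambda/4.\tag{A.7}$$
The same holds for $B$, by (A.4).

**Step 1: the loss of a saver.** I claim that if $\lambda\asymp\varepsilon$, $m\asymp\varepsilon/\delta$ and $J=o(\varepsilon)$, then
$$\mathcal L(\alpha,\nu)\sim\gamma\sigma^2\lambda/4+\delta m.\tag{A.8}$$
Since $zj=0$, we have $B(c)=B(k+az)+B(k-j)-B(k)$. Thus (A.2) and (A.7) prove the claim for $\nu=\pi_\alpha$.

For general $\nu$, couple $x_t$ with a stationary process $\tilde x_t$ driven by the same incomes, and put $\Delta_t=x_t-\tilde x_t$. Then $\|\Delta_t\|_2\lesssim\rho^tm$. As $(1-\beta)m\asymp\varepsilon$, it suffices to show that the expected absolute differences in $B(c_t)+\delta s_t$ sum to $o(m)$. There are three contributions.

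The savings term contributes $O(\delta m/\lambda)=o(m)$.

Since $|B'(c)|\lesssim|c-\mu|$ on $[\underline y,\infty)$, the term $B(k+az)$ contributes at most a constant times
$$\sum_ta\|\Delta_t\|_2\big(\sqrt\lambda+a\|\Delta_t\|_2\big)\lesssim m(\sqrt\lambda+\lambda m)=o(m).$$

The remaining contribution is at most a constant times $\sum_tE|j_t-\tilde j_t|$. The process $\rho^{-t}z_t$ is a reflected random walk with increments $\rho^{-t}(\xi_t+d)$, and $d>0$. The reflection formula gives
$$\sum_{t=1}^nj_t\le\sum_{t=1}^n\rho^{-t}j_t\le\max_{t\le n}\Big|\sum_{i=1}^t\rho^{-i}\xi_i\Big|.$$
By Doob's inequality the expectation is at most $2\sigma\rho^{-n}\sqrt n$, and the same holds for $\tilde j$. For later dates, use $|\Delta_{t+1}|\le|\Delta_t|-|j_t-\tilde j_t|$ to get $\sum_{t>n}|j_t-\tilde j_t|\le|\Delta_{n+1}|$. Taking $n=\lceil N/\lambda\rceil$ yields
$$\sum_tE|j_t-\tilde j_t|\le C_N\lambda^{-1/2}+Ce^{-N}m,$$
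with $C$ independent of $N$. Since $m\sqrt\lambda\to\infty$ and $N$ is arbitrary, this is $o(m)$. The claim follows.

On the traps of section A.4, $J=\delta^{(1+q)/3+o(1)}=o(\varepsilon)$, so (A.8) gives $\mathcal L\sim\mathcal L_q$. For the rule with $\lambda=a_1$ and $m=m_1$, Lemma A.1(ii) gives $J\asymp\delta^{2/3}L^{1/6}=o(\varepsilon)$. Its loss is therefore asymptotic to $\mathcal L_1$.

**Step 2: reduction to the steady state.** Take any rules in $\Lambda$ with $\mathcal L(\alpha,\nu)=O(\varepsilon)$. Write $\langle X\rangle=(1-\beta)\sum_t\beta^tEX_t$. For nonnegative $X$, shifting time forward by $i$ periods multiplies $\langle X\rangle$ by at most $\beta^{-i}$.

Next period's consumption increases in next period's income with slope at least $a$. Since $B(c)\gtrsim\min\{(c-\mu)^2,1\}$, every rule satisfies
$$\mathcal L\ge\langle B(c)\rangle\gtrsim a^2.\tag{A.9}$$
Hence $a\to0$ and $\lambda\to0$, and eventually $k\le2\bar y$.

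If $z_t=0$, then $c_{t+1}\le y_{t+1}$, and so $E_tB(c_{t+1})\ge EB(\min\{y,\mu\})>0$. Therefore
$$\langle j\rangle\lesssim\langle\mathbb I_{z=0}\rangle\lesssim\varepsilon.$$
From (2.2) we also have $\langle z\rangle\lesssim\varepsilon/\delta$.

Suppose that $\lambda\le\delta^{4/5}$. Averaging Lemma A.1(iv) over $t$, with $n=\lfloor\delta^{-4/5}\rfloor$, gives $\delta^{-2/5}\lesssim\varepsilon/\delta+n\varepsilon$. This is false for small $\delta$. Thus $\lambda>\delta^{4/5}$.

Couple with the stationary process as in Step 1. We have $E|\Delta_0|\lesssim1/\delta$, so $E|\Delta_t|\le\delta^2$ for $t\ge\delta^{-9/10}$. Earlier dates carry a vanishing share of the discount weights. Hence, for nonnegative $f$ with a bounded Lipschitz constant,
$$\langle f(x)\rangle\ge(1-o(1))Ef(\tilde x)-O(\delta^2).\tag{A.10}$$

**Step 3: the lower bound.** Applying (A.10) to $j$ gives $J=O(\varepsilon)$. If $d\le0$, then Lemma A.1(ii) and monotonicity give $J\gtrsim\sqrt\lambda\ge\delta^{2/5}$, a contradiction. So $d>0$.

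Applying (A.10) to $z$ gives $m\le E\tilde z=O(\varepsilon/\delta)$. Thus $(1+m)J\to0$ and $\delta m=o(\sqrt\lambda)$. Because $k<\mu$, we have $B(c)\ge\hat B(k+az)$. Now (A.7) and (A.10) give
$$\mathcal L(\alpha,\nu)\ge(1-o(1))\big(\gamma\sigma^2\lambda/4+\delta m\big).$$

In particular $\lambda=O(\varepsilon)$, so $d/\lambda^{2/5}=\lambda^{3/5}m\lesssim\varepsilon^{8/5}/\delta\to0$. Lemma A.1(ii) therefore applies, and
$$\lambda m^2/\sigma^2\ge\log(\sqrt\lambda/\varepsilon)-O(1).$$
Since $\lambda>\delta^{4/5}$, the right side is $\gtrsim L$. As $m\lesssim\varepsilon/\delta$, it follows that $\lambda\gtrsim L\delta^2/\varepsilon^2=\varepsilon$. The right side is therefore $(1/3+o(1))L$.

Put $Y=\lambda/a_1$ and $Z=m/m_1$. We have shown that
$$\mathcal L(\alpha,\nu)\ge(1-o(1))\,\frac{Y+2Z}3\,\mathcal L_1,\qquad YZ^2\ge1-o(1).$$
The arithmetic-geometric mean inequality gives $\mathcal L\ge(1-o(1))\mathcal L_1$. Asymptotic equality forces $Y\to1$ and $Z\to1$.

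Together with Step 1, this proves (i), (ii) and the loss formula in Theorem 5.1. For $\alpha\in S_\delta$, the distribution $\pi_\alpha$ is admissible by Lemma A.1(iii). This proves (iii). ∎

### A.6 Proof of Theorem 4.3

**Part (i).** I show that every sequence of active rest points with $a\ge2r$, $\delta\to0$ and $a\to0$ has $a\sim a_2$ and $m\sim m_2$. This suffices. Indeed, if no $\bar a$ worked, there would be sequences along which $\delta\to0$ and $a$ tends to arbitrarily small positive limits. A diagonal sequence would then have $a\to0$ and $a/a_2\to\infty$.

We may assume that $d$ converges. Recall that $H[1]=H[z]=0$.

*Case 1: $\lim d<0$.* Let $P_+=P(z>0)>0$, and let $P_\times=P(z>0,z'=0)$. By stationarity, $P_\times=P(z=0,z'>0)$. Since $Ez'=Ez$,
$$E\big[(\lambda z-d)\mathbb I_{z>0}\big]=E[j'\mathbb I_{z>0}]+E[z'\mathbb I_{z=0}]\lesssim P_\times.$$
Thus $P_\times\gtrsim P_+$. For a small fixed $\eta$,
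$$P(z>0,\,j'>\eta)\ge P_\times-\omega(\eta)P_+\gtrsim P_+.$$
So the last term of (A.5) has mean $\gtrsim P_+$ on $\{z>0\}$. The other terms contribute $O(\delta+a)P_+$. Hence $H[1]<0$, a contradiction.

*Case 2: $\lim d>0$.* By Lemma A.1, $J$ and $P(z=0)$ are smaller than every power of $\lambda$, and $ED^2\asymp1/\lambda$. Then (A.5) and $H[1]=0$ give $\delta\lesssim\lambda^{3/2}$.

Next, $H[D]=H[z]-mH[1]=0$. On $\{z>0\}$ we have $g(c)=g(k+am)+O(\lambda|D|)$. Also $E[D\mathbb I_{z>0}]=J/\lambda+mP(z=0)\to0$. Therefore $E[g(c)D\mathbb I_{z>0}]=O(1)$, and (A.5) gives
$$H[D]=-\beta Ra\lambda\,E[v(c)D^2\mathbb I_{z>0}]+O(\lambda^{3/2}).$$
The first term is negative and of exact order $\lambda$. This is a contradiction.

*Case 3: $d\to0$ and $d/\sqrt\lambda$ is bounded above.* By Lemma A.1(ii) and monotonicity, $J\gtrsim\sqrt\lambda$. By (A.2), $d+J=\lambda Ez\ge0$, and hence
$$\lambda^2ED^2\le\lambda\sigma^2+2J^2.$$
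Now $H[1]=0$, (A.5) and Lemma A.1(i) give
$$J\lesssim\delta+\lambda(\sqrt\lambda+J).$$
It follows that $\sqrt\lambda\lesssim J\lesssim\delta$.

Lemma A.1(iv), applied with arbitrary fixed $n$, shows that $Ez\to\infty$. By (A.4) and (A.5),
$$H[z]\ge\Big(\delta\min_{[\underline y,2\bar y]}g-C\lambda\Big)Ez-CJ>0.$$
This is again a contradiction.

*Case 4: $d\to0$ and $d/\sqrt\lambda\to\infty$.* Lemma A.2 applies, and $m\to\infty$. The equation $H[1]=0$ gives $J\lesssim\delta+a/m=o(\delta m+a)$. The equation $H[z]=0$ then gives
$$\delta m\sim\gamma\sigma^2a/2.\tag{A.11}$$
Hence $\delta=o(a)$, $\lambda\sim a$ and $a/m\asymp\delta$. Returning to $H[1]=0$, we obtain $J\asymp\delta$.

Since $\delta\asymp\lambda^2/d\gtrsim\lambda^2$, the quantity $J$ is not smaller than every power of $\lambda$. So the first part of Lemma A.1(ii) applies:
$$\lambda m^2/\sigma^2=\log(\sqrt\lambda/\delta)+O(1).$$
As $\delta\le\lambda\le1$, the right side is $\asymp L$. With (A.11) this gives $\lambda\asymp\varepsilon$, so the right side is $(2/3+o(1))L$. Solving together with (A.11) yields $a\sim a_2$ and $m\sim m_2$.

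**Part (ii).** Suppose that there are active rest points with $\delta\to0$ and $a$ bounded away from zero. Then $a/\lambda\to1$, so $c\le\bar y+o(1)$ by (A.4).

If $k\to\bar y$, then $z\to0$ uniformly. On $\{z>0\}$ we have $c\to\bar y$ and $c'\le y'+o(1)$. Conditional mean regret is thus at least $Eu'(y)-u'(\bar y)-o(1)>0$. This contradicts $H[1]=0$.

So we may assume that $k$ stays bounded away from $\bar y$. Let $k_*=\max\{k,\underline y\}$ and $\Phi(c)=(c-k_*)^+|u''(c)|$. By hypothesis and continuity, $\Phi'\gtrsim1$ above $k_*$ on the range of consumption.

Almost surely, $(c-k_*)^+$ is a linear combination of $\mathbb I_{z>0}$ and $z$. The rest point equations therefore give
$$E\big[\Phi(c)(u'(c')-u'(c))\big]=O(\delta).$$
Let $\Psi$ be an antiderivative of $\Phi|u''|$. Then
$$\Psi(c')-\Psi(c)+\Phi(c)\big(u'(c')-u'(c)\big)=\int_c^{c'}\big(\Phi(t)-\Phi(c)\big)|u''(t)|\,dt.$$
The right side is $\gtrsim(\max\{c',k_*\}-\max\{c,k_*\})^2$. By stationarity, the left side has mean $O(\delta)$.

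Given $z$, however, $\max\{c',k_*\}$ increases with slope $a$ in $y'$ on $\{y'\ge k_*\}$. This set contains a fixed neighborhood of $\bar y$ in the support, on which $\Gamma$ is nondegenerate. So the conditional variance of $\max\{c',k_*\}$ is bounded away from zero, a contradiction.

**Part (iii).** Rest points covered by (i) have $\mathcal L(\alpha,\pi_\alpha)\sim\mathcal L_2$ by (A.8). Active rest points with $a>\bar a$ have a loss bounded away from zero by (A.9). Inactive ones have loss $EB(y)>0$. In every case $\pi_\alpha$ is admissible, so by Theorem 4.2(i) some rule attains $(1+o(1))\mathcal L_1$ from it. ∎

### A.7 Proof of Theorem 4.4

Write $E_0$ for expectation under $\Gamma_0$, and put $\bar u=E_0y^{-\theta}$. Identify an affine function $\ell(y)=\ell_0+\ell_1y$ with the vector $(\ell_0,\ell_1)$.

**Step 1: a concave problem.** On the cone of affine functions that are nonnegative on $[y_1,y_2]$, define
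$$Q(\ell)=E_0\Big[\big(u(\ell(y))-(y^{-\theta}-\bar u)\ell(y)\big)y^{-\theta-1}\Big].$$
This function is upper semicontinuous. It is smooth and strictly concave in the interior of the cone.

The cone is generated by $y-y_1$ and $y_2-y$. The linear functional $\ell\mapsto\operatorname{Cov}_{\Gamma_0}(y^{-\theta},\ell(y)y^{-\theta-1})$ is positive on the first generator by (4.1). It is positive on the second because both functions in the covariance are then strictly decreasing. Since $u$ grows sublinearly, $Q\to-\infty$ at infinity, and $Q$ has a maximizer $\ell^*$.

At a boundary point where $Q$ is finite, the derivative in the direction of the constant function $1$ is $+\infty$. This is because $\theta\ge1$ and the density is bounded below. Thus $\ell^*$ is interior, and it is a zero of
$$\nabla Q(\ell)=E_0\Big[\big(\ell(y)^{-\theta}+\bar u-y^{-\theta}\big)y^{-\theta-1}\binom1y\Big].$$

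The function $\ell^*(y)^{-\theta}+\bar u-y^{-\theta}$ is therefore orthogonal to all affine functions under a positive weight. So it has at least two zeros in $(y_1,y_2)$. At each of them $(y/\ell^*(y))^\theta=1-\bar uy^\theta$. Hence $\ell^*(y)/y$ is larger at the larger zero, which means that $\ell_0^*<0$. As $\ell^*(y_1)>0$, it follows that $\ell_1^*>0$ and that the zero of $\ell^*$ lies in $(0,y_1)$.

Fix an ellipse
$$\mathcal E=\{\ell:(\ell-\ell^*)^\top M^{-1}(\ell-\ell^*)\le\eta_0\}$$
so small that all its members have positive slope and a zero in $(0,y_1)$. By strict concavity,
$$(\ell-\ell^*)\cdot\nabla Q(\ell)<0\quad\text{on }\partial\mathcal E.\tag{A.12}$$

**Step 2: the economy.** For small $\iota>0$, consider the mixture
$$(1-\iota^\theta)\Gamma_0+\iota^\theta\,\mathrm{Unif}[\iota^2,2\iota^2].$$
Let $\Gamma$ be any distribution with a smooth positive density on $[\iota^2,y_2]$ that is within $o(\iota^{2\theta})$ of this mixture in total variation. Put
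$$T=\{(0,1)^\top-\iota\ell:\ \ell\in\mathcal E\}.$$
For small $\iota$, this set lies in $\operatorname{int}\Lambda$ and its rules have $a=1-O(\iota)$. The rule indexed by $\ell$ saves $\iota\ell(w)^+$, and its kink is the zero of $\ell$.

Set $\beta=R=1$ for the moment. I claim that, as $\iota\to0$,
$$h\big((0,1)^\top-\iota\ell\big)\longrightarrow-\theta\nabla Q(\ell)\quad\text{uniformly on }\mathcal E.\tag{A.13}$$

Stationary wealth is bounded, so $w=y+O(\iota)$. Condition on the previous period's savings, and regard $F$ as a function of the two incomes $(y,y')$. On $\{z>0\}$, consumption $c$ is bounded away from zero, while $c'\ge\iota^2$ always. Hence $F=O(\iota^{-2\theta})$, and we may draw $(y,y')$ from the mixture at a cost of $o(1)$.

If $y$ comes from the uniform component, the agent is constrained and $F=0$. If $y$ comes from $\Gamma_0$, she is unconstrained and $c=y+O(\iota)$. In that case there are two possibilities for $y'$.

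- A draw from $\Gamma_0$ contributes $\bar u+o(1)$ to expected marginal utility.
- A draw from the uniform component leaves her constrained, with $c'=\iota\ell(w)+y'$. It contributes $\iota^\theta\big(\iota\ell(y)+O(\iota^2)\big)^{-\theta}=\ell(y)^{-\theta}+o(1)$.

Since $u''(c)=-\theta y^{-\theta-1}+o(1)$, this proves (A.13).

**Step 3: the trap.** At a boundary point of $T$, the outward normal is $n=-M^{-1}(\ell-\ell^*)$. By (A.13),
$$n\cdot Mh\longrightarrow\theta\,(\ell-\ell^*)\cdot\nabla Q(\ell).$$
By (A.12) this is uniformly negative. Fix $\iota$ so small that the inequality holds and that (i) and (ii) are satisfied. The joint continuity of $h$, proved in section A.1, preserves the inequality for $(\beta,R)$ near $(1,1)$. This proves (iii).

The remaining claims follow from Theorems 4.1 and 4.2, applied to this fixed $\Gamma$, and from (A.9). ∎
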